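\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}

\title{A Square-Root Law for the Sample Complexity of\\ Neural Network Policies in Risk--Reward Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many scenario paths are needed to train a neural feedback policy with unconstrained weights when a fixed horizon contains $M$ intervention times. Such policies can be arbitrarily steep, and they are evaluated at states that they generate themselves. For a fixed architecture and nondegenerate noise, we prove that the empirical risk--reward objective based on $K$ paths has expected uniform error $O(M^{1/4}K^{-1/2})$. The bound has no logarithmic factor and involves no assumption on an optimal policy. It is sharp even for a network with one hidden neuron, both for the bias of the empirical optimum and for the out-of-sample loss of the trained policy. The worst-case sample size for accuracy $\varepsilon$ is therefore of order $\sqrt M/\varepsilon^2$. The reason is that a path visits a switching boundary about $\sqrt M$ times, and each visit can expose further digits of the parameters. Up to logarithms, the same lower bound holds in a long-only two-asset market. If the policy can also switch the noise off, at least order $M$ paths can be necessary.
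\end{abstract}

\noindent\textbf{Keywords.} neural networks, discontinuous feedback, risk--reward optimization, sample complexity, local time

\medskip
\noindent\textbf{MSC2020.} 93E20, 68T07, 90C15, 68Q32, 60J55

\section{Introduction}

Global-in-time methods solve a multi-period stochastic control problem by representing the feedback policy as a neural network (NN) and maximizing its average performance over $K$ scenario paths \cite{HanE,BGTW,SFL}. When time is an input of the network, the number of parameters does not depend on the number $M$ of intervention times \cite{SFL}. Chen and Dang \cite{CD} study this method for two-step policies, such as a withdrawal followed by an allocation, and a broad class of risk--reward objectives. They allow discontinuous optimal policies, leave the weights unconstrained, and give a qualitative convergence analysis for fixed $M$. They identify \emph{moving inputs} as the main obstacle: changing the policy also changes the states at which it is evaluated.

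We ask how many paths this method needs. Reppen and Soner \cite{RS} show that a trained policy can anticipate its training paths, and they bound the effect by the Rademacher complexity of the closed-loop loss. There are two standard ways to estimate that complexity. The first is pathwise Lipschitz stability, used recently by He, Filipovi\'c and Gonon \cite{HFG} for random features with bounded output weights. For policies of slope $\ell$ in a diffusive model, this argument gives an entropy of order $M\log(1+\ell/\sqrt M)$. That is linear in $M$ when the policy switches within a one-period move of the state, and it diverges as $\ell\to\infty$. The second way is to bound the Vapnik--Chervonenkis (VC) dimension of the unrolled recursion. This tolerates unbounded weights, but the bounds are linear in $M$ for piecewise linear networks and quadratic for sigmoid networks \cite{KS,KM}.

Related work treats regularized mean-field networks \cite{BCR}, piecewise continuous problems with smoothed inputs \cite{BRS}, definable sample average problems \cite{NWG}, and the approximation error on a fixed time grid \cite{BCSW}. Nearly horizon-free bounds are known for special inventory policies \cite{XMX}. To our knowledge, the true dependence on $M$ has not been identified for unconstrained NN policies.

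This paper shows that the sample size grows like $\sqrt M$. The results are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Under nondegenerate noise, the expected error of the empirical objective, taken uniformly over all weights, is at most $CM^{1/4}/\sqrt K$ (Theorem~\ref{thm:upper}). The policy may control both drift and volatility. The objective may be path dependent and may involve an auxiliary variable and moments. For a scalar state, sigmoid, tanh, softplus and ReLU networks of any depth are covered. For piecewise affine networks, the state may have any dimension.
\item In a market with a volatility target, the bound is attained up to a constant by every sigmoid architecture. This holds for the bias of the empirical optimum (Theorem~\ref{thm:lower}) and for the out-of-sample loss (Theorem~\ref{thm:regret}). In that market, the empirical optimum is consistent as $M\to\infty$ if and only if $K/\sqrt M\to\infty$.
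\item Up to a factor $(\log M)^2$, the bias and uniform error bounds also hold from below for long-only allocation between two assets. With withdrawals and a riskless asset, the lower bound rises to order $\min\{1,\sqrt{M/K}\}$ (Theorem~\ref{thm:lower}), so nondegeneracy cannot be dropped.
\end{itemize}

The upper and lower bounds come from the same count. A path spends about $\sqrt M$ periods within one step of a switching boundary. However steep the policy is, each such period increases the logarithm of a perturbation by only a bounded amount on average. Conversely, a sufficiently steep threshold does produce a positive average increase. Moving the threshold by $e^{-c\sqrt M}$ then changes the terminal state visibly, and a single bias parameter indexes $e^{c\sqrt M}$ well-separated strategies.

Several ingredients are borrowed. Estimating the logarithm of the distance between trajectories follows Crippa and De Lellis \cite{CDL}. Local times of interpolations between two trajectories go back to Le Gall \cite{LG}. Mazzonetto and Salimova \cite{MS} used them to prove a $1/\log M$ lower bound for the Euler scheme with discontinuous volatility, and the logarithm in our long-only example arises in the same way. The volatility-target example is modelled on Tanaka's equation. The riskless example uses digit extraction by an expanding map, as in \cite{KS}.

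\section{Problem formulation}

\subsection{Intervention times and exogenous inputs}
The horizon is $T=1$. We put
\[
t_m=m/M\quad(m=0,\ldots,M),\qquad h=M^{-1/2},
\]
so a period has length $h^2$ and a typical one-period shock has size $h$. The exogenous input $Y=(Y_1,\ldots,Y_M)$ is a sequence of random vectors, not necessarily independent. We write $\E_m$ for expectation under a regular conditional law given $Y_1,\ldots,Y_m$.

\subsection{State, admissible controls, and controlled dynamics}
The state $W$ takes values in $\R^d$ and starts from a fixed $W(t_0^-)=w_0$. A two-step policy $\mathcal P=(q,p)$ consists of Borel functions of time and state. The pre-decision action $q$ lies in $[0,1]$, and the post-decision action $p$ lies in the unit simplex of $\R^{d_a}$. With $q_m=q(t_m,W(t_m^-))$ and $p_m=p(t_m,W(t_m^+))$, the state follows
\begin{equation}\label{eq:dyn}
\begin{aligned}
W(t_m^+)&=W(t_m^-)+h^2\,b\big(t_m,W(t_m^-),q_m\big),&&0\le m\le M,\\
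W(t_{m+1}^-)&=W(t_m^+)+G\big(t_m,W(t_m^+),p_m,Y_{m+1}\big),&&0\le m<M,
\end{aligned}
\end{equation}
where $b$ and $G$ are measurable. This is the recursion of \cite{CD}, with the pre-decision adjustment expressed as a rate. A state-dependent range for that rate is absorbed in $b$.

\subsection{Risk--reward objective}
The performance vector $S=S(\mathcal P,Y)$ lists all states $W(t_m^\pm)$ and all actions $q_m,p_m$. It carries the maximum norm $\|\cdot\|$. Given an auxiliary variable $\xi\in\Xi\subset\R$, a moment map $\Psi$ with values in $\R^{d_\Psi}$, and a scalarized criterion $\cH$, the objective is, as in \cite{CD},
\[
V(\xi,\mathcal P)=\E\big[\cH\big(\xi,S,\E[\Psi(S)]\big)\big].
\]

\subsection{Standing assumptions}
Let $\omega_r(z)=r/(\pi(r^2+z^2))$ be the Cauchy kernel. Recall that $\omega_r*\omega_s=\omega_{r+s}$. The maps $G,\cH,\Psi$ and the law of $Y$ may depend on $M$. The map $b$, the dimensions, and the constant $C_0$ below do not.

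\begin{assumption}[Regularity conditions]\label{ass:model}
\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item (Pre-decision update.) The map $b$ is bounded by $C_0$ and is $C_0$-Lipschitz in $(w,q)$.
\item (Post-decision update.) There is a measurable function $\Lambda\ge h$ such that $G(t,\cdot,\cdot,y)$ is $\Lambda(y)$-Lipschitz. Almost surely, for all $m,t,w,p$, the increment $G=G(t,w,p,Y_{m+1})$ satisfies $|\E_mG|\le C_0h^2$ and $\E_m|G|^2\le C_0h^2$.
\item (Nondegeneracy.) Almost surely, for all these increments, all unit vectors $e$, and all Borel $f\ge0$,
\[
\E_m\big[\Lambda(Y_{m+1})f(\langle e,G\rangle)\big]\le C_0h\int_\R f(z)\,\omega_h(z)\,dz .
\]
\item (Criterion.) We have $\Xi\subset[-C_0,C_0]$ and $|\cH|,|\Psi|\le C_0$. The function $\cH(\xi,s,\bar s)$ is $C_0$-Lipschitz in $(\xi,\bar s)$. Both $\cH$ and $\Psi$ are $C_0M^{C_0}$-Lipschitz in $s$.
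\end{enumerate}
\end{assumption}

\subsection{Discussion of Assumption~\ref{ass:model}}
\noindent\textit{Regarding (A2) and (A3).}
Condition (A3) implies that $\E_m\Lambda\le C_0h$ and that $\langle e,G\rangle$ has a conditional density bounded by $C_0/h$. The main example is
\[
G=h^2\mu(t,w,p)+h\,\Sigma(t,w,p)\,y,\qquad \Lambda(y)=Ch(1+|y|),
\]
with independent standard Gaussian inputs, bounded Lipschitz $\mu$ and $\Sigma$, and $\Sigma\Sigma^{\top}$ uniformly positive definite. Jumps are also allowed. The increment over one period of a Brownian motion with double-exponential jumps has density at most $Ch^2/(h+|y|)^3$. For $d=1$, such inputs satisfy both conditions with $G=h^2\mu+\Sigma y$ and $\Lambda(y)=C(h+|y|)$.

\medskip
\noindent\textit{Regarding (A4).}
We bound the criterion rather than the state. Cumulative withdrawals, Conditional Value-at-Risk, variance, semi-variance and realized quadratic variation all fit (A4) once the underlying statistic is truncated.

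\section{A neural network approach}

\subsection{Pre-decision and post-decision networks}
Fix two feedforward architectures with input $(t,w)$. Let $\widehat q(\cdot;\Theta)$ and $\widehat p(\cdot;\Theta)$ be their outputs after maps that enforce the constraints. The vector $\Theta$ of weights and biases ranges over the whole Euclidean space.

A set or function is called \emph{definable} if it is first-order definable in the real field with exponentiation. This structure is o-minimal \cite{Wilkie}. Semialgebraic maps, the sigmoid $\sigma(z)=(1+e^{-z})^{-1}$, tanh, softplus and softmax are definable.

\begin{assumption}[Architecture]\label{ass:net}
The activations, the output maps and $b$ are continuous, and either
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $d=1$ and they are definable, or
\item $d$ is arbitrary and they are piecewise affine with finitely many pieces.
\end{enumerate}
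\end{assumption}

Case (i) contains the networks of \cite{CD}. Case (ii) contains ReLU networks followed by Euclidean projection onto the action sets. In this section and the next, $c$ and $C$ are positive constants that may change from line to line. They depend only on $C_0$, $w_0$, $b$, the dimensions and the architecture, and never on $M$, $K$ or $\Theta$.

A withdrawal can send an interval of states to one point, so the post-decision state need not have a density. We therefore treat both actions as one function of the pre-decision state:
\[
a(t,w;\Theta)=\Big(\widehat q(t,w;\Theta),\ \widehat p\big(t,\,w+h^2b(t,w,\widehat q(t,w;\Theta));\Theta\big)\Big)\in[0,1]^{\bar d},\qquad \bar d=1+d_a .
\]
This map is definable jointly in $(t,w,\Theta,h)$. Put $X_m=W(t_m^-)$ and $a_m=a(t_m,X_m;\Theta)$. Then
\begin{equation}\label{eq:onestep}
X_{m+1}=X_m+F(t_m,X_m,a_m,Y_{m+1}),
\end{equation}
where $F(t,w,(q,p),y)=h^2b(t,w,q)+G(t,w+h^2b(t,w,q),p,y)$. Since $\omega_h(z+u)\le C\omega_h(z)$ for $|u|\le C_0h^2$, the map $F$ satisfies (A2) and (A3), with $a$ in place of $p$, after $\Lambda$ and $C_0$ are multiplied by constants. We write $\Lambda_{m+1}\ge h$ for the resulting Lipschitz bound of $F(t_m,\cdot,\cdot,Y_{m+1})$ in the norm $|w|+|a|_1$.

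\subsection{Empirical objective}
Write $S(\Theta,Y)$ and $V(\xi,\Theta)$ for the performance vector and objective of the NN policy. Let $Y^{(1)},\ldots,Y^{(K)}$ be independent copies of $Y$, and let $\E_K$ denote the average over them. Define
\[
\widehat V(\xi,\Theta)=\E_K\big[\cH\big(\xi,S(\Theta,Y),\E_K[\Psi(S(\Theta,Y))]\big)\big],\qquad
\cE=\sup_{\xi,\Theta}\big|\widehat V(\xi,\Theta)-V(\xi,\Theta)\big| .
\]
The NN value is $V_{NN}=\sup_{\xi,\Theta}V(\xi,\Theta)$, and the empirical optimum is $\widehat V_{NN}=\sup_{\xi,\Theta}\widehat V(\xi,\Theta)$. These suprema are measurable by continuity in the parameters.

\subsection{Preliminaries}
Let $N_{[\,]}(\varepsilon,\mathcal F)$ be the least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|_{L^2}\le\varepsilon$ needed to cover a class $\mathcal F$ of functions of $Y$.

\begin{theorem}[Bracketing inequality {\cite[Lemma~3.4.2]{VW}}]\label{thm:bracket}
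Suppose that $\E f^2<\rho^2$ and $|f|\le B$ for all $f\in\mathcal F$. Put $J=\int_0^\rho\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal F)}\,d\varepsilon$. Then, with a universal constant $C$,
\[
\E\sup_{f\in\mathcal F}|\E_Kf-\E f|\le C\Big(\frac J{\sqrt K}+\frac{BJ^2}{\rho^2K}\Big).
\]
\end{theorem}

Networks with unbounded weights admit no finite uniform net at small scales, and the next lemma provides a substitute. An \emph{$R$-interface} is a pair $(e,\chi)$, where $e$ is a unit vector and $\chi:[0,1]\to[-R,R]$ is monotone. It represents the moving hyperplane $\langle e,w\rangle=\chi(t)$.

\begin{lemma}[Finite description of the policy class]\label{lem:cells}
Suppose Assumption~\ref{ass:net} holds, and let $R\ge1$ and $\eta\in(0,1]$. The parameter space has a partition into at most $(CMR/\eta)^C$ cells with the following property. For each $\Theta$ there is a finitely supported measure $\nu$ on $R$-interfaces, of mass at most $C$, such that every $\Theta'$ in the cell of $\Theta$ satisfies $|a(0,w_0;\Theta')-a(0,w_0;\Theta)|_1\le\bar d\eta$ and
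\begin{equation}\label{eq:cells}
|a(t_m,w';\Theta')-a(t_m,w;\Theta)|_1\le\bar d\eta+\nu\big\{(e,\chi):|\langle e,w\rangle-\chi(t_m)|\le2\delta\big\}
\end{equation}
whenever $0\le m\le M$, $\delta\ge\eta$, $|w'-w|\le\delta$ and $|w|+2\delta\le R$.
\end{lemma}
The proof is in Appendix~\ref{app:cells}.

\section{Convergence analysis}
Assumptions~\ref{ass:model} and~\ref{ass:net} are in force throughout this section.

\subsection{Time spent near an interface}
We need a discrete local-time estimate in which the width of the window may be random.

\begin{lemma}\label{lem:occ}
Let $(x_m)$ be a real adapted process. Suppose that, given the past, each increment has mean at most $Ch^2$ in absolute value, second moment at most $Ch^2$, and a density bounded by $C/h$. Let $(\chi_m)$ be deterministic and monotone, and let $(r_m)$ be adapted and nondecreasing with $r_m\ge h$. Then, for $0\le j<M$,
\[
\E_j\sum_{m=j}^{M-1}h^2\,\omega_{r_m}(x_m-\chi_m)\le C\big(1+|\chi_M-\chi_0|\big).
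\]
\end{lemma}
The proof is in Appendix~\ref{app:occ}.

\subsection{Stability of the controlled state sequence}
A trained parameter depends on the entire sample, including the future of each path. We therefore need one event on which all parameters in a cell are controlled simultaneously.

\begin{lemma}\label{lem:stab}
For $\varepsilon\in(0,1/2]$, the parameter space has a partition into at most $\exp(C\sqrt M\varepsilon^{-3/2})$ cells with the following property. For each $\Theta$ there is an event of probability at least $1-5\varepsilon^2$ on which
\[
\|S(\Theta',Y)-S(\Theta,Y)\|\le\varepsilon e^{-\sqrt M}\qquad\text{for all $\Theta'$ in the cell of $\Theta$.}
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By (A2) and Doob's inequality, we can take $R=C/\varepsilon$ so that $\Pb(\max_m|X_m|>R-1)\le\varepsilon^2$ under every policy. Apply Lemma~\ref{lem:cells} with this $R$ and with an $\eta$ chosen at the end. Fix $\Theta$, its measure $\nu$, and its trajectory $(X_m,a_m)$.

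\medskip
\noindent\emph{Step 1: An adapted envelope.}
Set $\delta_0=\eta$, $\gamma_0=\bar d+1$ and $\Lambda_{M+1}=h$. Define recursively
\begin{align*}
\delta_{m+1}&=\delta_m(1+\Lambda_{m+1}\gamma_m),&&0\le m\le M,\\
\gamma_m&=\bar d+1+\delta_m^{-1}\,\nu\big\{|\langle e,X_m\rangle-\chi(t_m)|\le2\delta_m\big\},&&1\le m\le M.
\end{align*}
Both sequences are adapted, and $\delta_m$ is increasing. Suppose that $\max_m|X_m|\le R-1$ and $\delta_{M+1}\le1/2$. Let $(X'_m,a'_m)$ be the trajectory of any $\Theta'$ in the same cell. If $|X'_m-X_m|\le\delta_m$, then Lemma~\ref{lem:cells} gives
\[
|X'_m-X_m|+|a'_m-a_m|_1\le\gamma_m\delta_m ,
\]
and \eqref{eq:onestep} gives $|X'_{m+1}-X_{m+1}|\le\delta_{m+1}$. By induction, the display holds for all $m\le M$. Since $h\gamma_m\delta_m\le\delta_{M+1}$, we obtain
\begin{equation}\label{eq:Sgap}
\|S(\Theta',Y)-S(\Theta,Y)\|\le C\delta_{M+1}/h .
\end{equation}

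\noindent\emph{Step 2: Averaging over one shock.}
Let $\bar\delta_m=\delta_m(1+h\gamma_m)$. This sequence is adapted and increasing, and $\bar\delta_m\le\delta_{m+1}\le\bar\delta_m\Lambda_{m+1}/h$. If $2^i\bar\delta_m\le\delta_{m+1}<2^{i+1}\bar\delta_m$, then $\Lambda_{m+1}/h\ge2^i$. Hence, for every real $z$,
\[
\frac{\one\{|z|\le2\delta_{m+1}\}}{\delta_{m+1}}\le C\,\frac{\Lambda_{m+1}}h\sum_{i\ge0}2^{-i}\,\omega_{2^i\bar\delta_m}(z).
\]
Take $z=\langle e,X_{m+1}\rangle-\chi(t_{m+1})$ and apply (A3) and the convolution identity. For $m<M$ this gives
\[
\Gamma_m:=\E_m\gamma_{m+1}\le C+C\sum_{i\ge0}2^{-i}\int\omega_{h+2^i\bar\delta_m}\big(\langle e,X_m\rangle-\chi(t_{m+1})\big)\,d\nu(e,\chi).
\]
Every kernel now has width at least $h$, however small $\eta$ is. Lemma~\ref{lem:occ} yields
\begin{equation}\label{eq:Gamma}
\E_j\sum_{m=j}^{M-1}h\Gamma_m\le B:=CR\sqrt M,\qquad 0\le j<M .
\end{equation}

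\noindent\emph{Step 3: Growth of the envelope.}
Let $A=\sum_{m<M}h\Gamma_m$. We use Khasminskii's argument. Bound $A^n$ by $n!$ times the sum over ordered $n$-tuples of indices, and apply \eqref{eq:Gamma} repeatedly, starting from the last index. This gives $\E A^n\le n!B^n$, and so $\E e^{A/(2B)}\le2$.

Choose $C_1\ge1$ with $\E_m\Lambda_{m+1}\le C_1h$. By successive conditioning, the products
\[
N_1=\prod_{m=0}^M\frac{1+\Lambda_{m+1}\gamma_m}{1+C_1h\gamma_m},\qquad
N_2=\prod_{m=0}^{M-1}\frac{1+C_1h\gamma_{m+1}}{1+C_1h\Gamma_m}
\]
have expectation at most one. Moreover, $\delta_{M+1}\le C\eta N_1N_2e^{C_1A}$. By Markov's inequality, outside an event of probability $4\varepsilon^2$ we have $N_1,N_2\le\varepsilon^{-2}$ and $A\le4B\log(1/\varepsilon)$. There,
\[
\delta_{M+1}\le\eta\exp\big(C_2\sqrt M\varepsilon^{-3/2}\big),
\]
with $C_2$ independent of $\eta$. Now take $\eta=\exp(-C_3\sqrt M\varepsilon^{-3/2})$ with $C_3$ large. Then $\delta_{M+1}\le1/2$, and the right side of \eqref{eq:Sgap} is at most $\varepsilon e^{-\sqrt M}$. The number of cells is at most $(CMR/\eta)^C\le\exp(C\sqrt M\varepsilon^{-3/2})$.
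\end{proof}

\subsection{Convergence of the objective and the value function}

\begin{theorem}[Square-root law: upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:model} and~\ref{ass:net}, for all $M,K\ge1$ and $u\ge0$,
\[
\E[\cE]\le C\,\frac{M^{1/4}}{\sqrt K},\qquad
\Pb\Big(\cE>C\,\frac{M^{1/4}+\sqrt u}{\sqrt K}\Big)\le e^{-u}.
\]
Moreover, $|\widehat V_{NN}-V_{NN}|\le\cE$, and every $(\widehat\xi,\widehat\Theta)$ with $\widehat V(\widehat\xi,\widehat\Theta)\ge\widehat V_{NN}-\tau$ satisfies $V(\widehat\xi,\widehat\Theta)\ge V_{NN}-2\cE-\tau$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal F$ consist of the functions $\cH(\xi,S(\Theta,\cdot),\bar s)$, with $\xi\in\Xi$ and $|\bar s|\le C_0$, and of the coordinates of $\Psi(S(\Theta,\cdot))$. By (A4),
\[
\cE\le C\sup_{f\in\mathcal F}|\E_Kf-\E f| .
\]
Choose one $\Theta$ in each cell of Lemma~\ref{lem:stab}, and let $\Omega_\Theta$ be its exceptional event. Choose also an $\varepsilon$-net for $(\xi,\bar s)$. If $f$ runs through the corresponding members of $\mathcal F$, then (A4) shows that the brackets with endpoints $f\pm C(\varepsilon+\one_{\Omega_\Theta})$ cover $\mathcal F$. Their $L^2$ width is at most $C\varepsilon$. Therefore
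\begin{equation}\label{eq:entropy}
\log N_{[\,]}(\varepsilon,\mathcal F)\le C\sqrt M\,\varepsilon^{-3/2},\qquad 0<\varepsilon\le1 .
\end{equation}
Put $r=M^{1/4}/\sqrt K$. Theorem~\ref{thm:bracket} gives $\E[\cE]\le C(r+r^2)$. Since $\cE\le2C_0$, this proves the first bound. Replacing one path changes $\cE$ by at most $C/K$, so the second bound follows from McDiarmid's inequality. The last two assertions follow from the definition of $\cE$.
\end{proof}

\section{Sharpness in withdrawal and allocation problems}

\subsection{Three fair markets}
Let $d=1$ and $w_0=0$, and let the $Y_m=(Y_{m,1},Y_{m,2})$ be independent standard Gaussian vectors. Take $d_a=2$ and identify an allocation with its first weight $p\in[0,1]$. We specialize \eqref{eq:dyn} to
\[
b=-q,\qquad G=h\langle v(p),y\rangle,
\]
with one of the following exposure maps $v$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*,itemsep=1pt,topsep=2pt]
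\item (Volatility target.) $v(p)=(-\cos\pi p,\sin\pi p)$. The position rotates from short to long in the first asset, through the second asset, at constant volatility.
\item (Long-only allocation.) $v(p)=(1-p)v_0+pv_1$, where $v_0\ne v_1$ and $v$ does not vanish on $[0,1]$. This covers two imperfectly correlated risky assets, and also stock and cash with a positive minimum stock holding.
\item (Riskless asset.) $v(p)=(p,0)$.
\end{enumerate}
Markets (M1) and (M2) satisfy (A1)--(A3). Market (M3) satisfies (A1) and (A2). It is an additive analogue of the decumulation example in \cite{CD}.

Terminal wealth plus cumulative withdrawals equals
\[
\Pi=W(T^+)+h^2\sum_{m=0}^Mq_m=h\sum_{m=0}^{M-1}\langle v(p_m),Y_{m+1}\rangle .
\]
Under every policy, $\E\Pi=0$ and $\E e^{u\Pi}\le e^{Cu^2}$ for all real $u$. In (M1), $\Pi$ is standard normal under every policy. We use the criteria $\cH=\Pi$ and $\cH=\tanh\Pi$, and drop $\xi$ from the notation. The second criterion satisfies (A4).

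In this section the networks are those of \cite{CD}. The hidden activations are sigmoids, and each of $\widehat q$ and $\widehat p$ is the sigmoid of a scalar network output, called its logit. Depths and widths are arbitrary, except that in (M3) we require at least six neurons in the first hidden layer. Constants depend only on $v$, except in Theorem~\ref{thm:regret}, where they may also depend on the architecture.

As $s\to0$, we have $(4/s)(\sigma(sx)-1/2)\to x$ locally uniformly. One neuron can therefore reproduce an affine function, or carry a scalar through a layer, to any accuracy. By continuity of the recursion, $\widehat V_{NN}$ and $\cE$ do not change when locally uniform limits of logits are added to the class. We use such limits freely.

It is convenient to remove the effect of withdrawing at rate $1/2$. Put $U_m=W(t_m^-)+t_m/2$ and $U_m^+=W(t_m^+)+(t_m+h^2)/2$. These are affine in the network inputs, and
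\begin{equation}\label{eq:U}
U_0=0,\qquad U_m^+=U_m-h^2(q_m-\tfrac12),\qquad U_{m+1}=U_m^++h\langle v(p_m),Y_{m+1}\rangle .
\end{equation}

\subsection{Sensitivity of threshold policies}
For $L\ge1$ and $\theta\in[0,1]$, let $\Pi_\theta$ be the value of $\Pi$ under the smoothed threshold policy
\[
q_m=\tfrac12,\qquad p_m=\sigma\big(L(U_m^+/h+\theta)\big).
\]
Its transition layer has width of order $h/L$, a fixed fraction of a one-period move.

\begin{lemma}\label{lem:chaos}
In (M1) and (M2) there are $L$, $M_0$ and $c>0$ such that, for $M\ge M_0$ and $|\theta-\theta'|\ge e^{-\sqrt M/L}$,
\[
\E|\Pi_\theta-\Pi_{\theta'}|\ge
\begin{cases}c&\text{in (M1)},\\ c/\log M&\text{in (M2)}.\end{cases}
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
The rescaled state $x_m=U_m/h+\theta$ satisfies
\[
x_0=\theta,\qquad x_{m+1}=x_m+\langle v(\sigma(Lx_m)),Y_{m+1}\rangle .
\]
Let $y_m$ solve the same recursion from $\theta'$. Put $D_m=x_m-y_m$ and $\Delta_m=|v(\sigma(Lx_m))-v(\sigma(Ly_m))|$. Given the past, $D_{m+1}$ has the law of $D_m+\Delta_mZ$, with $Z$ standard normal. In particular, $D_m\ne0$ almost surely. Also, $\Delta_m$ is comparable to $|\sigma(Lx_m)-\sigma(Ly_m)|$. Let $\beta=2$ in (M1) and $\beta=1$ in (M2), and define
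\[
I=\sum_{m<M}\Pb\big(|x_m|\le2/L,\ |D_m|\le1/L\big),\qquad
Q=\sum_{m<M}\E\frac{\Delta_m^2}{(1+|D_m|)^\beta}.
\]
We take $M$ large. Until $L$ is fixed at the end of Step~3, no constant depends on $L$.

\medskip
\noindent\emph{Step 1: Occupation bounds.}
Let $(z_m)$ be a martingale with $|z_0|\le1$ whose increments are conditionally Gaussian, with variances between two positive constants. Their conditional densities are at most $C\omega_1$. Lemma~\ref{lem:occ}, applied to $hz_m$, gives $\sum_{m<M}\E\omega_1(z_m-u)\le C\sqrt M$ for every $u$. Hence
\begin{equation}\label{eq:O1}
\sum_{m=1}^M\E f(z_m)\le C\sqrt M\int_\R f\qquad\text{for all Borel }f\ge0 .
\end{equation}
Since $\E z_{M-1}^2\ge cM$ and $\E z_{M-1}^4\le CM^2$, H\"older's inequality gives $\E|z_{M-1}|\ge c\sqrt M$. On the other hand, $\E_m|z_{m+1}|-|z_m|\le Ce^{-|z_m|}$. Sum this over $m$. By \eqref{eq:O1}, the region $|z_m|>R_0$ contributes at most $Ce^{-R_0}\sqrt M$. For a large constant $R_0$, it follows that
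\begin{equation}\label{eq:O2}
\sum_{m\le M-2}\Pb(|z_m|\le R_0)\ge c\sqrt M,\qquad
\sum_{m<M}\Pb(|z_m|\le1/L)\ge c\sqrt M/L ,
\end{equation}
where the second bound follows from the first by taking one more step.

\medskip
\noindent\emph{Step 2: Visits to the transition layer.}
We claim that
\begin{equation}\label{eq:visits}
I\ge c\sqrt M/L-CQ .
\end{equation}
In both markets we use the following observation. If $|D_m|>1/L$ and the segment between $x_m$ and $y_m$ meets $[-1/L,1/L]$, then it contains a subinterval of $[-2/L,2/L]$ of length $1/L$, and so $\Delta_m\ge c$.

In (M2) the range of $v$ is convex, so Step~1 applies to $z_m^u=(1-u)x_m+uy_m$ for each $u\in[0,1]$. Thus $\rho_m=\int_0^1\one\{|z_m^u|\le1/L\}\,du$ satisfies $\sum_{m<M}\E\rho_m\ge c\sqrt M/L$. If $|D_m|\le1/L$, then $\rho_m\le\one\{|x_m|\le2/L\}$. Otherwise, the bound $\rho_m\le\min\{1,2/|D_m|\}$ and the observation give $\rho_m\le C\Delta_m^2/(1+|D_m|)$. This proves \eqref{eq:visits} in (M2).

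In (M1) we show that $|x_m|$ and $|y_m|$ are often close. Let $s_m\in\{-1,1\}$ be a sign of $x_m$, and set
\[
k_m:=|x_{m+1}|-|x_m|-Y_{m+1,1}
=\big\langle s_mv(\sigma(Lx_m))-(1,0),Y_{m+1}\big\rangle+2(s_mx_{m+1})_- .
\]
Since $|s_mv(\sigma(Lx_m))-(1,0)|\le\pi e^{-|x_m|}$, we have $\E_mk_m^2\le Ce^{-|x_m|}$. Moreover, $\E_mk_m=\ell(|x_m|)$, where $\ell(u)=2\E(Z-u)_+$ is positive and decreases to zero. The same statements hold for $y_m$. The term $Y_{m+1,1}$ cancels in the increment of $r_m=|x_m|-|y_m|$, so
\[
\E_mr_{m+1}^2-r_m^2\le-2|r_m|\,\big|\ell(|x_m|)-\ell(|y_m|)\big|+Ce^{-|x_m|}+Ce^{-|y_m|}.
\]
Summing and using \eqref{eq:O1}, we get, for $R_1>R_0$,
\[
(R_1-R_0)\big(\ell(R_0)-\ell(R_1)\big)\sum_{m<M}\Pb(|x_m|\le R_0,\ |y_m|>R_1)\le C\sqrt M .
\]
For a large constant $R_1$, \eqref{eq:O2} now gives $\sum_{m\le M-2}\Pb(|x_m|\le R_0,|y_m|\le R_1)\ge c\sqrt M$. From such a state, with conditional probability at least $c/L$, we have $|x_{m+1}|\le1/L$ and the component of $Y_{m+1}$ orthogonal to $v(\sigma(Lx_m))$ has length at most one. In that case $|D_{m+1}|\le C$. Hence
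\[
\sum_{m<M}\Pb(|x_m|\le1/L,\ |D_m|\le C)\ge c\sqrt M/L .
\]
Splitting according to whether $|D_m|\le1/L$ and using the observation proves \eqref{eq:visits} in (M1).

\medskip
\noindent\emph{Step 3: Visits expand small gaps.}
Let $g(\kappa)=\E\log|1+\kappa Z|$. For $\kappa>0$,
\begin{equation}\label{eq:g}
g(\kappa)\ge\log\kappa-C,\qquad g(\kappa)\ge-C\kappa^2 .
\end{equation}
The first bound holds because $Z$ has a bounded density. It implies the second for $\kappa\ge1$. For $\kappa<1$, use symmetry and $\log(1+u)\ge u-u^2$ on $|u|\le1/2$. On $|u|>1/2$, the density of $\kappa Z$ is at most $C\kappa^2$, and the negative part of $\log|1+u|$ is Lebesgue integrable.

With $\kappa_m=\Delta_m/|D_m|\le CL$, we have $\E\log|D_M|-\log|D_0|=\sum_{m<M}\E g(\kappa_m)$. If $|D_m|\le1/L$, then $\kappa_m$ is comparable to $Le^{-L|x_m|}$. We apply \eqref{eq:g} in three cases.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
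\item If $|D_m|\le1/L$ and $|x_m|\le2/L$, then $g(\kappa_m)\ge\log L-C$.
\item If $|D_m|\le1/L$ and $|x_m|>2/L$, then $g(\kappa_m)\ge-C\kappa_m\one\{\kappa_m\le C\}\ge-Cf(x_m)$. Here $f(x)=Le^{-L|x|}\one\{Le^{-L|x|}\le C\}$ satisfies $f\le C$ and $\int f\le C/L$.
\item If $|D_m|>1/L$, then $g(\kappa_m)\ge-C\Delta_m^2/D_m^2\ge-CL^2\Delta_m^2/(1+|D_m|)^\beta$.
\end{itemize}
Summing and using \eqref{eq:O1} gives
\[
\E\log|D_M|-\log|D_0|\ge(\log L-C)I-C\sqrt M/L-C-CL^2Q .
\]
By \eqref{eq:visits}, we can fix $L$ so large that the right side is at least $3\sqrt M/L-C-C_LQ$, where $C_L$ depends on $L$. The left side is at most $\log(C\sqrt M)+\sqrt M/L$, by Jensen's inequality and the hypothesis on $|D_0|$. Thus $Q\ge c\sqrt M$ for large $M$.

\medskip
\noindent\emph{Step 4: The terminal gap.}
Let $\psi(0)=\psi'(0)=0$ and $\psi''(u)=(1+|u|)^{-\beta}$. Since $\psi$ is convex and $\Delta_m\le C$, Taylor's formula, with the remainder restricted to $|Z|\le1$, gives
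\[
\E_m\psi(D_{m+1})-\psi(D_m)\ge c\Delta_m^2(1+|D_m|)^{-\beta}.
\]
Hence $\E\psi(D_M)\ge cQ\ge c\sqrt M$. If $\beta=2$, then $\psi(u)\le|u|$, so $\E|D_M|\ge c\sqrt M$. If $\beta=1$, then
\[
\psi(u)\le|u|\log(1+|u|)\le(|u|+u^2/M)\log(1+M).
\]
As $\E D_M^2\le CM$, this gives $\E|D_M|\ge c\sqrt M/\log M$. Finally, $\Pi_\theta-\Pi_{\theta'}=h(D_M-D_0)$ and $|D_0|\le1$.
\end{proof}

With a riskless asset, the policy can keep the state inside a transition layer for a fixed fraction of the $M$ periods.

\begin{lemma}\label{lem:riskless}
In (M3), for $M\ge4$, there are $2^{\lfloor M/2\rfloor-1}$ policies in the class whose payoffs satisfy $\E|\Pi_i-\Pi_j|\ge c$ for $i\ne j$.
\end{lemma}
The proof is in Appendix~\ref{app:riskless}.

\subsection{Bias of the empirical optimum}
We pass from separation to overfitting by a Sudakov-type inequality, proved in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
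Let $f_1,\ldots,f_N$ be functions of $Y$ with $\E f_i=0$, $\E f_i^2\le B^2$, and $\E|f_i-f_j|\ge\delta>0$ for $i\ne j$. If $N\ge\max\{2,(96B/\delta)^2\}$, then, with a universal $c>0$,
\[
\E\max_i\E_Kf_i\ge c\,\delta\min\Big\{1,\sqrt{\frac{\log N}{K\log(96B/\delta)}}\Big\}.
\]
\end{lemma}

\begin{theorem}[Square-root law: lower bound]\label{thm:lower}
Put
\[
r_1=\min\Big\{1,\frac{M^{1/4}}{\sqrt K}\Big\},\qquad
r_2=\frac{r_1}{(\log M)^2},\qquad
r_3=\min\Big\{1,\sqrt{\frac MK}\Big\}.
\]
In market (M$j$), $j=1,2,3$, there are $c>0$ and $M_0$ such that the following hold for all $M\ge M_0$ and $K\ge1$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For $\cH=\Pi$, every policy has value zero, but $\E[\widehat V_{NN}]\ge c\,r_j$.
\item For $\cH=\tanh\Pi$, we have $\E[\cE]\ge c\,r_j$. In (M1), every policy again has value zero and $\E[\widehat V_{NN}]\ge c\,r_1$.
\end{enumerate}
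\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (M1) and (M2), take $N=\lfloor e^{\sqrt M/L}\rfloor$ and the thresholds $\theta_i=i/N$. In (M3), take the policies of Lemma~\ref{lem:riskless}. The payoffs $\Pi_i$ are $\delta$-separated in $L^1$, where $\delta\le1$ equals $c$ in (M1) and (M3), and $c/\log M$ in (M2). Lemma~\ref{lem:select} with $f_i=\Pi_i$ proves (i).

For (ii), note that $\E(\Pi_i-\Pi_l)_+\ge\delta/2$ for $i\ne l$, since both payoffs have mean zero. We have $\tanh'\ge e^{-2u}$ on $[-u,u]$, and the payoffs have Gaussian tail bounds. Hence
\[
\E(\tanh\Pi_i-\tanh\Pi_l)_+\ge e^{-2u}\big(\delta/2-Ce^{-cu^2}\big)\ge c\,\delta^{3/2}
\]
when $u$ is a large constant times $\sqrt{\log(2/\delta)}$. The same holds with $i$ and $l$ exchanged. Any integrable $X$ satisfies $\E|X-\E X|\ge\min\{\E X_+,\E X_-\}$. The functions $f_i=\tanh\Pi_i-\E\tanh\Pi_i$ are therefore $c\delta^{3/2}$-separated, and Lemma~\ref{lem:select} gives $\E\max_i\E_Kf_i\ge c\,r_j$. In (M1), $\E\tanh\Pi=0$ under every policy, which gives the last assertion.
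\end{proof}

In (M1) with $\cH=\tanh\Pi$, the empirical optimum is bounded. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that, as $M\to\infty$, it converges in probability to the true value exactly when $K/\sqrt M\to\infty$.

\subsection{Out-of-sample loss}
So far all policies in (M1) have had the same value. A small holding cost turns the bias into a loss of the same order. As is usual for worst-case lower bounds, the size of the cost depends on the sample size.

\begin{theorem}\label{thm:regret}
In (M1) there are $c,c_1,C>0$ with the following property. Let $M\ge C$ and $K\ge C\sqrt M$, and put
\[
r=\frac{M^{1/4}}{\sqrt K},\qquad \lambda=c_1r,\qquad \cH=\tanh\Pi-\lambda h^2\sum_{m<M}p_m .
\]
Then Assumption~\ref{ass:model} holds uniformly in $M$ and $K$, and every measurable $\widehat\Theta$ with $\widehat V(\widehat\Theta)\ge\widehat V_{NN}-\lambda$ satisfies $\E[V_{NN}-V(\widehat\Theta)]\ge c\,r$.
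\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We may take $r,\lambda\le1$, which gives the first assertion. Put $\alpha(\Theta)=\E[h^2\sum_{m<M}p_m]$ and $Z(\Theta)=\E_K\tanh\Pi$. Then $V(\Theta)=-\lambda\alpha(\Theta)$ and $V_{NN}=0$. By Theorem~\ref{thm:lower}, $\E\sup Z\ge c_0r$ for some $c_0\in(0,1]$. Set $c_1=c_0/8$. The holding cost lies in $[0,\lambda]$, so $Z(\widehat\Theta)\ge\sup Z-2\lambda$ and $\E Z(\widehat\Theta)\ge3c_0r/4$.

Let $\Pi^\circ$ be the payoff of $p\equiv0$. Since $|v(p)-v(0)|^2\le\pi^2p$, we have $\E(\Pi-\Pi^\circ)^2\le\pi^2\alpha(\Theta)$. For $\rho\in(0,1]$, apply Theorem~\ref{thm:bracket} and \eqref{eq:entropy} to the functions $\tanh\Pi-\tanh\Pi^\circ$ with $\alpha(\Theta)<\rho^2/\pi^2$. This gives
\[
\E\sup_{\alpha(\Theta)<\rho^2/\pi^2}|Z(\Theta)|\le K^{-1/2}+C\rho^{1/4}r+C\rho^{-3/2}r^2 .
\]
Fix $\rho$ small, and then take $M$ and $K/\sqrt M$ large. The right side is then at most $c_0r/4$. The event $A=\{\alpha(\widehat\Theta)\ge\rho^2/\pi^2\}$ therefore satisfies $\E[Z(\widehat\Theta)\one_A]\ge c_0r/2$.

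Theorem~\ref{thm:upper} and the Efron--Stein inequality give $\E\sup|Z|^2\le Cr^2+2/K\le Cr^2$. By the Cauchy--Schwarz inequality, $\Pb(A)\ge c$. On $A$ the loss is at least $\lambda\rho^2/\pi^2$.
\end{proof}

\section{Conclusion and future work}
For a fixed architecture with unconstrained weights and nondegenerate noise, global-in-time training needs of order $\sqrt M/\varepsilon^2$ scenario paths in the worst case. The number of parameters does not grow with the number of interventions, but the number of distinguishable closed-loop strategies does. Its logarithm is governed by the time spent near switching boundaries.

Our results concern the estimation error, and the lower bounds concern global maximization of the empirical objective. They do not say whether a gradient method finds the overfitting parameters. We have not addressed the approximation error or optimized the dependence of the constants on the architecture. Open problems include the exact logarithmic factor in (M2), a matching upper bound for sigmoid networks in (M3), and the extension of Theorem~\ref{thm:upper} to sigmoid networks with vector states.

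\appendix

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}
We use three standard facts about o-minimal structures \cite[Chapters~3 and~5]{vdD}.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item A definable subset of $\R$ has finite boundary. A definable subset of $\R^{n+1}$ with finite fibres over $\R^n$ is a finite union of graphs of definable functions.
\item In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone.
\item A definable family of sets has finite VC dimension $n_0$ (see also \cite{Las}). By Sauer's lemma, it has at most $(n+1)^{n_0}$ traces on any $n$ points.
\end{enumerate}
We count $h$ among the parameters of each family, so these bounds do not depend on $M$. Write $a^i$ for a coordinate of $a$.

\medskip
\noindent\emph{Step 1: Interfaces for one level.}
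We claim that for each $\Theta$, $i$ and $y\in\R$, there are at most $C$ $R$-interfaces with the following property. If $|w|,|w'|\le R$ and $a^i(t,w;\Theta)\le y<a^i(t,w';\Theta)$, then the segment $[w,w']$ meets the hyperplane $\langle e,\cdot\rangle=\chi(t)$ of one of them.

In case (i) of Assumption~\ref{ass:net}, the segment contains a boundary point of $\{a^i(t,\cdot;\Theta)>y\}$. By (a), these boundary points lie on finitely many graphs of definable functions of $(\Theta,h,y,t)$. By (b), for fixed $(\Theta,h,y)$ the graphs split into boundedly many pieces that are monotone in $t$. Truncate each piece to $[-R,R]$, extend it monotonically to $[0,1]$, and take $e=1$.

In case (ii), $a^i$ is continuous and piecewise affine in $(t,w)$, with at most $C$ pieces $\alpha_j+\beta_jt+\langle g_j,w\rangle$. Consider the last point of the segment at which $a^i\le y$. There $a^i=y$, and the piece that is active just after this point has $g_j\ne0$. For each piece with $g_j\ne0$, take $e=g_j/|g_j|$ and let $\chi(t)$ be $(y-\alpha_j-\beta_jt)/|g_j|$ truncated to $[-R,R]$. This proves the claim.

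Let $\nu$ give mass $\eta$ to each of these interfaces, for every $i$ and every level $y\in\eta\mathbb Z\cap[0,1]$. Its total mass is at most $C$.

\medskip
\noindent\emph{Step 2: Cells.}
Cover the ball of radius $R$ by at most $(CR/\eta)^d$ closed cubes of diameter $\eta$, and add the degenerate cube $\{w_0\}$. For each $m$, $i$, level $y$ and cube $\mathcal Q$, record whether $a^i(t_m,\cdot;\Theta)$ exceeds $y$ somewhere on $\mathcal Q$, and whether it is at most $y$ somewhere on $\mathcal Q$. Put two parameters in the same cell if all their records agree. Each record is a definable relation between $(\Theta,h)$ and the time, level, centre and side length. By (c), there are at most $(CMR/\eta)^C$ cells.

\medskip
\noindent\emph{Step 3: The estimate.}
The records for $\{w_0\}$ give the bound at $(0,w_0)$. For \eqref{eq:cells}, let $u=a^i(t_m,w;\Theta)$ and $u'=a^i(t_m,w';\Theta')$. At least $|u-u'|/\eta-1$ levels $y$ satisfy $\min\{u,u'\}\le y<\max\{u,u'\}$. Fix such a level and a cube containing $w'$. Since the records agree, this cube contains a point $w''$ such that exactly one of $a^i(t_m,w;\Theta)$ and $a^i(t_m,w'';\Theta)$ exceeds $y$. Also $|w''-w|\le\delta+\eta\le2\delta$. By Step~1, one of the interfaces for $(i,y)$ satisfies $|\langle e,w\rangle-\chi(t_m)|\le2\delta$. Summing over levels and coordinates proves \eqref{eq:cells}. \qed

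\section{Proof of Lemma~\ref{lem:occ}}\label{app:occ}
Put $z_m=x_m-\chi_m$. We have
\[
\omega_r(z)\le C\sum_{i\ge0}2^{-i}\,\frac{\one\{|z|\le2^ir\}}{2^ir},\qquad
\frac{\one\{|z|\le\rho\}}\rho\le1+\frac{\one\{|z|\le\rho\wedge1\}}{\rho\wedge1}.
\]
It therefore suffices to bound $\E_j\sum_{m=j}^{M-1}h^2\one\{|z_m|\le\rho_m\}/\rho_m$ for adapted nondecreasing $\rho_m\in[h,1]$.

Let $\varphi_\rho(z)=\sqrt{z^2+\rho^2}$. This function is convex and $1$-Lipschitz in $z$, is increasing in $\rho$, and satisfies $\varphi_\rho''\ge c/\rho$ on $[-2\rho,2\rho]$. Let $\zeta=x_{m+1}-\E_mx_{m+1}$. The density bound gives $\E_m(|\zeta|\wedge h)^2\ge ch^2$. The Taylor remainder
\[
\varphi_\rho(z+\zeta)-\varphi_\rho(z)-\varphi_\rho'(z)\zeta
\]
is nonnegative, and it is at least $c(|\zeta|\wedge h)^2/\rho$ when $|z|\le\rho$ and $\rho\ge h$. Hence
\[
\E_m\varphi_{\rho_m}(z_{m+1})-\varphi_{\rho_m}(z_m)\ge ch^2\,\frac{\one\{|z_m|\le\rho_m\}}{\rho_m}-Ch^2-|\chi_{m+1}-\chi_m| .
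\]
Because $\rho_m$ is nondecreasing,
\[
\sum_{m=j}^{M-1}\big(\varphi_{\rho_m}(z_{m+1})-\varphi_{\rho_m}(z_m)\big)\le\varphi_1(z_M)-|z_j|\le1+|x_M-x_j|+|\chi_M-\chi_0| .
\]
The moment bounds give $\E_j|x_M-x_j|\le C$, and monotonicity gives $\sum_m|\chi_{m+1}-\chi_m|=|\chi_M-\chi_0|$. Summing the one-step inequality proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:riskless}}\label{app:riskless}
Fix $M$ and put $n=\lfloor M/2\rfloor$. For $k\in\{1,\ldots,2^{n-1}\}$, let $\theta_k=k2^{1-n}$.

\medskip
\noindent\emph{Step 1: A discontinuous policy.}
For small $\varepsilon>0$, set $q_m=\sigma(-4M(U_m-\varepsilon\sgn U_m))$, with $\sgn0=0$. Set $p_0=\varepsilon\theta_k/h$ and, for $m\ge1$,
\[
p_m=\one\big\{|U_m^+|>2\varepsilon,\ \text{or}\ (m=n\text{ and }U_m^+>0)\big\}.
\]
By \eqref{eq:U}, $U_1=\varepsilon\theta_kY_{1,1}$, and $U_m^+=2U_m-\varepsilon\sgn U_m+O(\varepsilon^3)$ when $|U_m|\le2\varepsilon$. Work on the event $E=\{0<Y_{1,1}<1\}$ and let $\varepsilon\to0$. Almost surely, until the policy invests again,
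\[
U_m^+/\varepsilon\to\tau^m(\theta_kY_{1,1})\in(-1,1)\setminus\{0\},\qquad \tau(u)=2u-\sgn u,\qquad m\ge1 .
\]
In particular, $p_m=0$ for $1\le m<n$ once $\varepsilon$ is small. The substitution $x=(u+1)/2$ turns $\tau$ into $x\mapsto2x\bmod1$. Hence the policy invests at time $t_n$ exactly when $\sin(2\pi kY_{1,1})<0$.

If it does not invest at $t_n$, it never invests afterwards. If it does, it stays fully invested. Indeed, by induction each later $U_m$ has a limit with a density, which is nonzero almost surely, and $|U_m^+|\ge|U_m|$ whenever $|U_m|>\varepsilon$. Thus, almost surely on $E$,
\[
\Pi_k\to\one\{\sin(2\pi kY_{1,1})<0\}\cdot h\sum_{m=n}^{M-1}Y_{m+1,1}.
\]
The last factor is a centred Gaussian of variance at least $1/2$, independent of $Y_1$.

Let $s_k(x)=\sgn\sin(2\pi kx)$. If $k<l$, the function $s_l$ has period $1/l$ and is therefore orthogonal to $\sin(2\pi kx)$ on $[0,1]$. Thus
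\[
\int_0^1|s_k-s_l|\,dx\ge\int_0^1(s_k-s_l)\sin(2\pi kx)\,dx=\frac2\pi .
\]
The normal density is bounded below on $(0,1)$. The limiting payoffs are therefore $c$-separated in $L^1$ on $E$, with $c$ universal.

\medskip
\noindent\emph{Step 2: Realization by networks.}
In the logit of $q$, replace $\sgn u$ by $2\sigma(Au)-1$. For $p$, with $u=U_m^+$, use the six-neuron logit
\begin{multline*}
A\Big[2\sigma(A(u-2\varepsilon))+2\sigma(-A(u+2\varepsilon))+\sigma(Au)\\
+\sigma\big(A(t-t_n+\tfrac{h^2}2)\big)-\sigma\big(A(t-t_n-\tfrac{h^2}2)\big)-\tfrac32\Big]+B\,\sigma\big(A(\tfrac{h^2}2-t)\big).
\end{multline*}
Choose $B=O(A)$ so that $p_0=\varepsilon\theta_k/h$. As $A\to\infty$, at each $t_m$ with $m\ge1$, these policies converge to those of Step~1 locally uniformly off $u\in\{0,\pm2\varepsilon\}$. Almost surely on $E$, the paths of Step~1 avoid these three points at all $m\ge1$ once $\varepsilon$ is small. The payoffs therefore converge to the limits found above when first $A\to\infty$ and then $\varepsilon\to0$. Two applications of Fatou's lemma give
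\[
\liminf_{\varepsilon\to0}\liminf_{A\to\infty}\E|\Pi_k-\Pi_l|\ge c\qquad(k\ne l).
\]
There are finitely many pairs, so one choice of $(\varepsilon,A)$ gives separation $c/2$ for all of them. \qed

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}
Put $s=(\delta/(96B))^2$, which is less than $1/2$ because $\delta\le2B$. Let
\[
J=\min\big\{K,\lfloor\log N/\log(1/s)\rfloor\big\}\ge1,\qquad n=\lfloor K/J\rfloor\ge K/(2J).
\]
Divide the first $nJ$ paths into $J$ blocks of length $n$. We use each block in turn to shrink a set $\mathcal I$ of indices, starting from $\{1,\ldots,N\}$.

Condition on the earlier blocks, and suppose $|\mathcal I|\ge2$. Let $g_i$ be the sum of $f_i$ over the current block, divided by $\sqrt n$. Then $\E g_i=0$ and $\E g_i^2\le B^2$. Symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give $\E|g_i-g_j|\ge\delta/(2\sqrt2)\ge\delta/3$ for $i\ne j$.

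Let $\tau$ be the $\lceil s|\mathcal I|\rceil$-th largest of the $g_i$, $i\in\mathcal I$. Write $\avg$ for the average over $\mathcal I$, and put $\mu=(\avg g_i^2)^{1/2}$. Fewer than $s|\mathcal I|$ of the values exceed $\tau$. At least half are therefore at most $\tau$, so $\tau\ge-\sqrt2\mu$. Consequently,
\[
\avg(g_i-\tau)_+\le\sqrt s\,\mu+\sqrt2\,s\mu\le2\sqrt s\,\mu .
\]
Also, $\avg|g_i-\tau|$ is at least half the average of $|g_i-g_j|$ over $\mathcal I\times\mathcal I$, so its expectation is at least $\delta/12$. The identity
\[
\tau=\avg|g_i-\tau|-2\avg(g_i-\tau)_++\avg g_i
\]
now gives $\E\tau\ge\delta/12-4\sqrt sB=\delta/24$.

Replace $\mathcal I$ by $\{i\in\mathcal I:g_i\ge\tau\}$, which keeps a fraction at least $s$ of the indices. Since $s^{J-1}N\ge2$, all $J$ rounds can be carried out. Let $i^*$ be the smallest surviving index. Its sum over each block is at least $\sqrt n$ times that block's threshold $\tau$. The unused paths are independent of $i^*$ and contribute mean zero. Hence
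\[
\E\max_i\E_Kf_i\ge\frac{J\sqrt n}K\cdot\frac\delta{24}\ge\frac\delta{24}\sqrt{\frac J{2K}},
\]
which proves the lemma. \qed

\end{document}
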